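# SHARP MAJORIZATION BOUNDS FOR THE BLOCK LANCZOS METHOD WITH OUTLYING EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rate bounds for block Krylov methods are traditionally derived from one scalar polynomial, so that each outlying eigenvalue slows down every principal angle. We prove that a block Krylov subspace of a positive definite matrix pays for an outlier only once. The delays of its convergence factors, relative to the Chebyshev rate of any chosen positive interval, are weakly majorized by a vector with one nonzero component: the sum of a Green's function over the eigenvalues outside the interval. The bound holds for every initial block and every number of steps. It is asymptotically attained, constant included, for any prescribed distinct outliers, and it applies directly to block CG and block MINRES. For the block Lanczos method and the largest eigenvalues of a Hermitian matrix, it bounds the product of the tangents of the angles, charging the outliers once per *distinct* wanted eigenvalue, whatever its multiplicity. We show that this count cannot be lowered. Exact arithmetic is assumed.

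**Key words.** Majorization, principal angles, block Lanczos method, block conjugate gradients, Ritz values, superlinear convergence, Green's function.

## 1. Introduction.

Knyazev and Argentati [13] bound all principal angles in subspace iterations by a multiplicative majorization. They pass to the block Lanczos method by observing that the block Krylov subspace contains $f(A)\mathcal X_0$, where $\mathcal X_0$ is the initial subspace and $f$ is a Chebyshev polynomial. They set aside the use of the actual distribution of the eigenvalues as too difficult. The bounds of [14, 16, 19] also rest on scalar polynomials.

A block Krylov subspace, however, is generated by polynomials with *matrix* coefficients, which can share the outlying eigenvalues among the directions of the block. We ask how much of this advantage is guaranteed for every initial subspace.

Earlier results on the block advantage need more than the spectrum. O'Leary's bound [15] for block conjugate gradients (CG) with block size $p$ removes $p-1$ extreme eigenvalues, with a constant that depends on the initial block. The superlinear bounds of [17] are a posteriori. The bounds of [5, 6] can handle more than $p$ outliers, but use a random initial block and, in that case, gaps between the eigenvalues.

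For a single vector the effect of outliers is well understood. It is treated by explicit polynomials in [1], asymptotically by potential theory in [3], and through sums of Green's functions in [2, 7]. The single-vector case of our bound (2.3) is a variant of the latter results, and we do not claim it as new. Our contribution is the majorization for the whole block, its sharpness, and its consequences.

Two ideas in the proof are borrowed. Applying Jensen's formula to a determinant whose zeros and poles are eigenvalues comes from the sum rules for Jacobi and block Jacobi matrices [8, 12]. The unitary matrix (2.7) is the scattering matrix used in quantum transport [4].

## 2. Convergence Rate Bounds for Block Krylov Subspaces.

We first prove a majorization bound for a positive definite matrix. We then apply it to the block Lanczos method, show that the results are sharp, and give an application to sequences of linear systems. One algebraic identity is postponed to subsection 2.4.

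We work in $\mathbb C^n$. The orthogonal projector onto $\mathcal Y$ is $P_{\mathcal Y}$. For $\dim\mathcal X\le\dim\mathcal Y$, the vector $\Theta(\mathcal X,\mathcal Y)=[\theta_1,\theta_2,\dots]$ lists the $\dim\mathcal X$ principal angles in decreasing order. The vector $S(Y)$ lists the singular values of $Y$ in decreasing order, and $\operatorname{vol}Y=\det(Y^*Y)^{1/2}$. For decreasing vectors, $x\prec_w y$ means that no leading partial sum of $x$ exceeds the corresponding sum of $y$.

Let $B$ be Hermitian positive definite and let $\dim\mathcal V=p$. Put
$$K_k(B,\mathcal V)=\mathcal V+B\mathcal V+\dots+B^{k-1}\mathcal V,\qquad K_0(B,\mathcal V)=\{0\},$$
and define
$$[\rho_1,\dots,\rho_p]=\sin\Theta\bigl(\mathcal V,\,BK_k(B,\mathcal V)\bigr),\qquad \varphi_i=\operatorname{arccosh}(1/\rho_i)\in[0,\infty].\tag{2.1}$$
The $\rho_i$ are the singular values of the residual after $k$ steps of block MINRES, started from an orthonormal basis of $\mathcal V$. If $\mathcal V$ is $B^{1/2}$ times the span of the initial errors, they are the error reduction factors of block CG in the $B$-norm.

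Choose any $0<a<b$, and call the eigenvalues of $B$ outside $[a,b]$ *outliers*. For $t>0$ let
$$\gamma(t)=\operatorname{arccosh}\max\left\{1,\frac{|2ab/t-a-b|}{b-a}\right\},\qquad g=\operatorname{arccosh}\frac{b+a}{b-a},\qquad \Gamma(B)=\operatorname{tr}\gamma(B).\tag{2.2}$$
The function $\gamma$ is the Green's function of the complement of $[a,b]$ with pole at $0$. It decreases on $(0,a]$, vanishes on $[a,b]$, and increases to $g$ on $[b,\infty)$. Without outliers, the classical Chebyshev bound reads $\varphi_i\ge kg$. Thus $kg-\varphi_i$ measures the delay of the $i$th factor.

Finally, $B/\mathcal U$ denotes the Schur complement $\bigl((P_{\mathcal U^\perp}B^{-1})|_{\mathcal U^\perp}\bigr)^{-1}$. We set $\Gamma(B/\mathcal U)=0$ if $\mathcal U^\perp=\{0\}$.

**Theorem 2.1.** *Let $B$ be Hermitian positive definite, $\dim\mathcal V=p$, $k\ge0$, and $0<a<b$. Then*
$$[kg-\varphi_1,\dots,kg-\varphi_p]\prec_w[\Gamma(B),0,\dots,0].\tag{2.3}$$
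*For the full sum we have the stronger bound*
$$\sum_{i=1}^p(kg-\varphi_i)\le\Gamma(B)-\Gamma\bigl(B/K_{k+1}(B,\mathcal V)\bigr).\tag{2.4}$$

*Proof.* Write $K_k=K_k(B,\mathcal V)$ and $B'=B/K_{k+1}$. Choose an orthonormal basis $V$ of $\mathcal V$ such that $R=(I-P_{BK_k})V$ has orthogonal columns of lengths $\rho_1,\dots,\rho_p$.

The first $j$ columns of $V$ generate a smaller Krylov subspace, so their own factors (2.1) are at least $\rho_1,\dots,\rho_j$. Hence (2.4) for these columns gives the $j$th inequality in (2.3), and it suffices to prove (2.4).

For $k=0$ we have $\varphi_i=0$, and (2.4) follows from Cauchy interlacing for $B^{-1}$ and the monotonicity properties of $\gamma$. If $\rho_p=0$, there is nothing to prove. So let $k\ge1$ and $\rho_p>0$. Also $\rho_1<1$, because no $v\neq0$ is orthogonal to $Bv$. Put $D=\operatorname{diag}(\rho_i)$ and $Z=RD^{-1}$. Then $Z^*Z=I$ and $Z^*V=D$.

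*Step 1: a change of variable.* Let
$$z=z(w)=\frac{a+b}2-\frac{b-a}4\Bigl(w+\frac1w\Bigr),\qquad h=h(w)=\frac{b-a}4\Bigl(\frac1w-w\Bigr).\tag{2.5}$$
Then $h^2=(z-a)(z-b)$, and $z$ maps the punctured unit disk conformally onto $\mathbb C\setminus[a,b]$. We use the following properties.

- On the unit circle, $z$ is real and $h$ is purely imaginary.
- The intervals $(0,1)$ and $(-1,0)$ are mapped onto $(-\infty,a)$ and $(b,\infty)$. The function $h$ is positive on the first and negative on the second. On each it is a decreasing function of $z$.
- For nonreal $w$ in the disk, $\operatorname{Im}z$ and $\operatorname{Im}h$ are nonzero and have opposite signs.
- At $w_0=e^{-g}$ we have $z=0$ and $h=\sqrt{ab}$.

For $-1<u<1$ let $\psi_u(w)=(w-u)/(1-uw)$. Then
$$|\psi_u(w_0)|=e^{-\gamma(t)}\quad\text{if }t=z(u)>0.\tag{2.6}$$
Indeed, $\frac12\bigl(\psi_{w_0}(u)+1/\psi_{w_0}(u)\bigr)$ has degree two in $u$ and is invariant under $u\mapsto1/u$, so it is a Möbius function of $t$. It takes the values $\infty,1,-1$ at $t=0,a,b$, and therefore equals $(2ab/t-a-b)/(b-a)$.

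*Step 2: a function bounded on the circle.* Define
$$C=(ab)^{-1/4}(I-D^2)^{-1/4},\qquad W_1=B^{1/2}VC,\qquad W_2=B^{1/2}ZC,\qquad W=[W_1,W_2],$$
$$M=B-z+hWW^*,\qquad F=hW^*(B-z)^{-1}W.$$
The Woodbury formula gives the identity of rational functions of $w$
$$I-2hW^*M^{-1}W=(I-F)(I+F)^{-1}=2(I+F)^{-1}-I.\tag{2.7}$$
At all but finitely many points of the unit circle, $F$ is defined and skew-Hermitian, so the matrix (2.7) is unitary. Its lower left block is then a contraction. Thus the rational function
$$\Delta(w)=\det\bigl(2hW_2^*M^{-1}W_1\bigr)$$
satisfies $|\Delta|\le1$ on the whole circle.

At $w_0$ we have $F=\sqrt{ab}\,W^*B^{-1}W$. This matrix couples only the indices $i$ and $p+i$, through the blocks
$$F_i=\begin{bmatrix}\coth\varphi_i&\operatorname{csch}\varphi_i\\ \operatorname{csch}\varphi_i&\coth\varphi_i\end{bmatrix}.$$
The off-diagonal entry of $2(I+F_i)^{-1}$ is $-\operatorname{csch}\varphi_i/(1+\coth\varphi_i)=-e^{-\varphi_i}$. Consequently,
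$$\Delta(w_0)=e^{-(\varphi_1+\dots+\varphi_p)}.\tag{2.8}$$

*Step 3: a factorization.* Block row and column operations show that
$$\det\begin{bmatrix}M&W_1\\W_2^*&0\end{bmatrix}=\det\begin{bmatrix}B-z&W_1\\W_2^*&0\end{bmatrix}.$$
Taking Schur complements on both sides, we get
$$\det M\,\det(W_2^*M^{-1}W_1)=(\det C)^2\det(B-z)\,\det\bigl(Z^*B(B-z)^{-1}V\bigr).$$
By Lemma 2.8 below, $B'$ has order $n-(k+1)p$, and
$$\Delta(w)=c\,h^p\,\frac{\det(B'-z)}{\det M}\tag{2.9}$$
with a constant $c\ne0$. As $w\to0$, the matrix $wM$ tends to the invertible matrix $\frac{b-a}4(I+WW^*)$. Hence $\Delta$ has a zero at $w=0$ of order
$$-p-\bigl(n-(k+1)p\bigr)+n=kp.$$

*Step 4: the zeros of $\det M$ in the punctured disk.* For nonreal $w$, the matrix $\operatorname{Im}M=-(\operatorname{Im}z)I+(\operatorname{Im}h)WW^*$ is definite. So all zeros are real.

On each of the intervals $z<a$ and $z>b$, the matrix $M$ is Hermitian and $dM/dz\le-I$. Its ordered eigenvalues therefore decrease strictly. The order of a zero $\zeta$ of $\det M$ equals the nullity of $M$ there. To see this, note that the Schur complement on the null space is $z-\zeta$ times a negative definite matrix, up to $O((z-\zeta)^2)$.

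For $z<a$ we have $M\ge B-z$. In particular, $M>0$ for $z\le0$. For $x<a$, the number of zeros in $(-\infty,x]$ thus equals the number of nonpositive eigenvalues of $M$ at $z=x$. This is at most the number of eigenvalues of $B$ in $(0,x]$.

For $z>b$ we have $M\le B-z$, and $M<0$ for large $z$. By the same argument, for $x>b$ the number of zeros in $[x,\infty)$ is at most the number of eigenvalues of $B$ there.

Since $\gamma$ decreases on $(0,a]$ and increases on $[b,\infty)$, the zeros $\zeta$, counted with multiplicities, satisfy
$$\sum_\zeta\gamma(\zeta)\le\Gamma(B).\tag{2.10}$$

*Step 5: the maximum principle.* Multiply $\Delta$ by the factors $\psi_u$ for all zeros $u$ of $\det M$ in the punctured disk. Divide it by $w^{kp}$ and by the factors $\psi_u$ for all zeros of $\det(B'-z)$ there. By (2.9), the resulting rational function is analytic in the disk. Its modulus is at most one on the circle, and hence at $w_0$. By (2.6) and (2.8), this says that
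$$-\sum_i\varphi_i-\sum_\zeta\gamma(\zeta)+kpg+\Gamma(B')\le0.$$
Together with (2.10), this proves (2.4). □

To restate the bound for products, let $x_+=\max\{x,0\}$ and
$$\omega(j)=\operatorname{sech}^j\Bigl(\bigl(kg-\Gamma(B)/j\bigr)_+\Bigr),\qquad\omega(0)=1.\tag{2.11}$$

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, for $j=1,\dots,p$,*
$$\rho_j^{\,j}\le\rho_1\cdots\rho_j\le\omega(j)\le2^je^{-jkg+\Gamma(B)}.$$

*Proof.* By (2.3), the mean of $\varphi_1,\dots,\varphi_j$ is at least $(kg-\Gamma(B)/j)_+$. The function $\log\cosh$ is convex and increasing on $[0,\infty)$, so Jensen's inequality gives the middle bound. The last bound follows from $\operatorname{sech}x\le2e^{-x}$. □

If there are $m$ outliers, all larger than $b$, then $\Gamma(B)\le mg$. The $j$th factor is then at most $m/j$ steps behind the Chebyshev bound, however large $m$ is and however the outliers are spaced.

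The interval may depend on $j$ and $k$, which produces superlinear bounds. For example, let $B$ have the eigenvalues $1,2,\dots,n$, let $0<x=jk/(2n)<1$, and take $a=x^2n$ and $b=n$. Then $g\ge2x$, and integration by parts gives
$$\Gamma(B)\le\int_0^a\gamma(t)\,dt=\int_0^a\frac{\sqrt{ab}\,dt}{\sqrt{(a-t)(b-t)}}=\sqrt{ab}\,g=\frac{jkg}2.$$
Hence, for every initial block,
$$\rho_j\le\operatorname{sech}\frac{jk^2}{2n}.$$
The exponent in the bound for the $j$th factor is $j$ times that for the first.

### 2.1. Bounds for the Block Lanczos Method with Outliers.

Let $A$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_n$, and let $\mathcal X$ be the invariant subspace for the $p$ largest ones. Denote the distinct values among $\lambda_1,\dots,\lambda_p$ by $\mu_1>\dots>\mu_d$, their eigenspaces by $\mathcal X_\nu$, and their multiplicities by $p_\nu$.

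Choose any $\alpha<\beta<\lambda_p$. The outliers are now those of $\lambda_{p+1},\dots,\lambda_n$ that lie outside $[\alpha,\beta]$. Let $g_\nu$, $\Gamma_\nu$, and $\omega_\nu(j)$ be the quantities (2.2) and (2.11) for
$$B_\nu=(\mu_\nu-A)|_{\mathcal X^\perp},\qquad a=\mu_\nu-\beta,\qquad b=\mu_\nu-\alpha.$$
Thus $\cosh(kg_\nu)$ is the value at $\mu_\nu$ of the $k$th Chebyshev polynomial for $[\alpha,\beta]$. Let $e_j$ be the $j$th elementary symmetric polynomial, and let
$$\Omega_j=\max\Bigl\{\prod_{\nu=1}^d\omega_\nu(j_\nu):\ j_\nu\in\{0,\dots,p_\nu\},\ \sum_\nu j_\nu=j\Bigr\}.$$

**Theorem 2.3.** *In this setting, let $\dim\mathcal X_0=p$, $\Theta(\mathcal X,\mathcal X_0)<\pi/2$, and $\mathcal K=K_{k+1}(A,\mathcal X_0)$. Then*
$$e_j\bigl(\tan^2\Theta(\mathcal X,\mathcal K)\bigr)\le\Omega_j^2\;e_j\bigl(\tan^2\Theta(\mathcal X,\mathcal X_0)\bigr),\qquad j=1,\dots,p.\tag{2.12}$$
*For each eigenspace we have the multiplicative majorization*
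$$\prod_{i=1}^j\tan\theta_i(\mathcal X_\nu,\mathcal K)\le\omega_\nu(j)\prod_{i=1}^j\tan\theta_i(\mathcal X,\mathcal X_0),\qquad j=1,\dots,p_\nu.\tag{2.13}$$
*The Ritz values $\eta_1\ge\eta_2\ge\cdots$ of $A$ on $\mathcal K$ satisfy*
$$\prod_{i=p_1-j+1}^{p_1}\frac{\lambda_1-\eta_i}{\eta_i-\lambda_n}\le\omega_1(j)^2\prod_{i=1}^j\tan^2\theta_i(\mathcal X,\mathcal X_0),\qquad j=1,\dots,p_1.\tag{2.14}$$

*Proof.* The subspace $\mathcal X_0$ is the graph $\{x+Tx:x\in\mathcal X\}$ of an operator $T:\mathcal X\to\mathcal X^\perp$. We have $\tan\Theta(\mathcal X,\mathcal X_0)=S(T)$, with zeros appended if needed; see [13, 20].

Let $\mathcal N=\mathcal K\cap\mathcal X^\perp$ and $\widehat T=(I-P_{\mathcal N})T$. Then $\mathcal K=\mathcal X_0+\mathcal N$ is the orthogonal sum of $\mathcal N$ and the graph of $\widehat T$. Since $\mathcal N\perp\mathcal X$, we have $\tan\Theta(\mathcal X,\mathcal K)=S(\widehat T)$.

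Let $X=[X_1,\dots,X_d]$, where $X_\nu$ consists of $j_\nu\geq 0$ orthonormal vectors in $\mathcal X_\nu$. We claim that
$$\operatorname{vol}(\widehat TX)\le\operatorname{vol}(TX)\prod_\nu\omega_\nu(j_\nu).\tag{2.15}$$
If $TX$ has dependent columns, both sides vanish. Otherwise, Gram–Schmidt orthonormalization of $TX$ gives $V=[V_1,\dots,V_d]$. With $\mathcal N_\nu=\mathcal N+\operatorname{ran}[V_1,\dots,V_{\nu-1}]$, we have
$$\frac{\operatorname{vol}(\widehat TX)}{\operatorname{vol}(TX)}=\operatorname{vol}\bigl((I-P_{\mathcal N})V\bigr)=\prod_\nu\operatorname{vol}\bigl((I-P_{\mathcal N_\nu})V_\nu\bigr).$$

Put $\mathcal T_\sigma=\operatorname{ran}(TX_\sigma)$. For $x\in\mathcal X_\sigma$ we have $(\mu_\sigma-A)(x+Tx)=B_\sigma Tx$. Therefore $\mathcal N\supseteq B_\sigma K_k(A,\mathcal T_\sigma)$ for every $\sigma$. For $\sigma<\nu$, the subspace $\mathcal N_\nu$ also contains $\mathcal T_\sigma$, and so contains all of $K_{k+1}(A,\mathcal T_\sigma)$. Thus $\mathcal N_\nu\supseteq B_\nu K_k(A,\mathcal T_\sigma)$ for all $\sigma\le\nu$.

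Since $\operatorname{ran}V_\nu\subseteq\mathcal T_1+\dots+\mathcal T_\nu$, it follows that
$$\mathcal N_\nu\supseteq B_\nu K_k(B_\nu,\operatorname{ran}V_\nu).$$
By Corollary 2.2, the $\nu$th volume in the product is at most $\omega_\nu(j_\nu)$. This proves (2.15).

In an orthonormal eigenbasis of $\mathcal X$, inequality (2.15) bounds each principal minor of order $j$ of $\widehat T^*\widehat T$ by $\Omega_j^2$ times the same minor of $T^*T$. Summing these minors gives (2.12).

The subspace $\mathcal K$ contains the graph of $\widehat T|_{\mathcal X_\nu}$, so $\tan\Theta(\mathcal X_\nu,\mathcal K)\le S(\widehat T|_{\mathcal X_\nu})$. Apply (2.15) to the $j$ leading right singular vectors of this restriction. Since $\operatorname{vol}(TX)$ is at most the product of the $j$ largest singular values of $T$, we obtain (2.13).

Finally, let $\theta=\theta_i(\mathcal X_1,\mathcal K)$. The subspace $\mathcal K$ contains a subspace of dimension $p_1+1-i$ whose vectors make an angle at most $\theta$ with $\mathcal X_1$. The minimax principle gives $\eta_{p_1+1-i}\ge\lambda_1\cos^2\theta+\lambda_n\sin^2\theta$. The corresponding ratio in (2.14) is therefore at most $\tan^2\theta$, and (2.14) follows from (2.13). □

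For $j=p$, the theorem says that the product of all tangents is multiplied by at most
$$2^p\exp\Bigl(-k\sum_\nu p_\nu g_\nu+\sum_\nu\Gamma_\nu\Bigr).$$
The Chebyshev rates enter with the multiplicities $p_\nu$, while the charges $\Gamma_\nu$ do not.

### 2.2. Sharpness and Comparison with Known Bounds.

We first show that neither the function $\gamma$ nor the constants can be improved. The matrices in this subsection depend on $k$, but their outliers are fixed.

**Theorem 2.4.** *Fix $p$, an interval $[a,b]\subset(0,\infty)$, and distinct positive numbers $t_1,\dots,t_m$ outside it. For every $k\geq1$ there are a positive definite $B$ with exactly these outliers and a subspace $\mathcal V$ of dimension $p$ such that*
$$[kg-\varphi_1,\dots,kg-\varphi_p]=[\Gamma(B)-o(1),0,\dots,0]\qquad(k\to\infty).$$
*If $m=0$, the term $o(1)$ is absent. For $d=1$, all inequalities (2.13) are likewise attained simultaneously up to a factor $1+o(1)$.*

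*Proof.* For a compact set $E\subset(0,\infty)$ containing $[a,b]$, let
$$\varepsilon_k(E)=\min\bigl\{\max_E|f|:\ \deg f\le k,\ f(0)=1\bigr\}.$$
We recall Greenbaum's construction [11]. The optimal $f$ is real and takes the values $\pm\varepsilon_k(E)$, with alternating signs, at points $s_0<\dots<s_k$ of $E$; see [7, Theorem 3.2]. Let $\ell_i$ be the Lagrange polynomials for these points, let $B_E=\operatorname{diag}(s_i)$, and let $v$ be a real unit vector with $v_i^2$ proportional to $|\ell_i(0)|$.

The signs of $\ell_i(0)$ also alternate. Hence, for $\deg q\le k$, the inner product of $f(B_E)v$ and $q(B_E)v$ is proportional to $\sum_i\ell_i(0)q(s_i)=q(0)$. So $f(B_E)v$ is the minimal residual, and the factor (2.1) of this pair is $\varepsilon_k(E)$.

Take the direct sum of one such pair for $E=[a,b]\cup\{t_1,\dots,t_m\}$ and $p-1$ pairs for $[a,b]$. Append any unused $t_l$ to the diagonal. The factors (2.1) are then $\rho_1=\varepsilon_k(E)$ and $\rho_2=\dots=\rho_p=\operatorname{sech}(kg)$.

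It remains to estimate $\varepsilon_k(E)$. Let $f_k$ be the optimal polynomial divided by $\varepsilon_k(E)$, and put $H_k(w)=w^kf_k(z(w))$. By the inequality of Duffin and Schaeffer [9], a real polynomial of degree at most $k$ that is bounded by one on $[a,b]$ is bounded by $(|w|^k+|w|^{-k})/2$ at $z(w)$. Writing $t_l=z(u_l)$, we get
$$|H_k(w)|\le\tfrac12(1+|w|^{2k}),\qquad|H_k(u_l)|\le|u_l|^k.$$
Thus the $H_k$ form a normal family in the disk, and each limit function is bounded by $1/2$ and vanishes at all $u_l$. By the maximum principle and (2.6), its modulus at $w_0$ is at most $\frac12e^{-\Gamma(B)}$. Since $H_k(w_0)=e^{-kg}/\varepsilon_k(E)$, we obtain
$$\varphi_1\le\log\bigl(2/\varepsilon_k(E)\bigr)\le kg-\Gamma(B)+o(1).$$
Theorem 2.1 gives the reverse inequality.

For the last claim, take $A=\mu_1I_p\oplus(\mu_1-B)$ and let $T$ be an isometry onto $\mathcal V$. All initial tangents equal one, and $\tan\Theta(\mathcal X,\mathcal K)=[\rho_1,\dots,\rho_p]$. Both sides of (2.13) are asymptotic to $2^je^{-jkg+\Gamma(B)}$. □

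One might hope that different wanted eigenvalues also share the charge, at least when they are clustered. In the worst case they do not.

**Theorem 2.5.** *Fix wanted eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, numbers $\alpha<\beta<\lambda_p$, distinct outliers $\tau_1,\dots,\tau_m<\lambda_p$, and $j\le p$. For all sufficiently large $k$ there are $A$ with these data and $\mathcal X_0$ as in Theorem 2.3 such that*
$$e_j\bigl(\tan^2\Theta(\mathcal X,\mathcal K)\bigr)\ge c^2\,\Omega_j^2\;e_j\bigl(\tan^2\Theta(\mathcal X,\mathcal X_0)\bigr)>0,\qquad c=3^{-d}\bigl(1-e^{-2g_d}\bigr)^{d^2}.$$
*The constant $c$ does not depend on $k$, on the outliers, or on the gaps between the $\mu_\nu$.*

*Proof.* First let $j=p=d$. We take an initial subspace that is itself a Krylov subspace.

Put $x(w)=\frac{\alpha+\beta}2+\frac{\beta-\alpha}4(w+1/w)$ and $w_\nu=e^{-g_\nu}$, so that $\mu_\nu=x(w_\nu)$. Write $\tau_l=x(u_l)$ with $|u_l|<1$, and let $\Psi=\prod_l\psi_{u_l}$. By (2.6), $|\Psi(w_\nu)|=e^{-\Gamma_\nu}$. For $\delta>0$, consider the norm on polynomials given by
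$$\|f\|^2=\frac1{2\pi}\int_0^{2\pi}|f(x(e^{is}))|^2\,ds+\delta\sum_l|f(\tau_l)|^2.$$
Let $N=k+d-1$. Gauss–Chebyshev quadrature gives a diagonal matrix $A_2$, whose entries are the $\tau_l$ and nodes in $[\alpha,\beta]$, and a vector $v$ such that $\|f\|=\|f(A_2)v\|$ for $\deg f\le N$. Take
$$A=\operatorname{diag}(\mu_1,\dots,\mu_d)\oplus A_2,\qquad y=[1,\dots,1]^T\oplus v,\qquad\mathcal X_0=K_d(A,\operatorname{span}y).$$
Then $\mathcal K=\{f(A)y:\deg f\le N\}$.

Let $q_0,q_1,\dots$ be the real orthonormal polynomials for this norm, and let $G_r=\bigl[\sum_{i\le r}q_i(\mu_\nu)q_i(\mu_\sigma)\bigr]_{\nu,\sigma}$. For $r\ge d-1$, the least value of $\|f\|^2$ subject to $\deg f\le r$ and $f(\mu_\nu)=\xi_\nu$ is $\xi^*G_r^{-1}\xi$. Therefore
$$T^*T=G_{d-1}^{-1},\qquad\widehat T^*\widehat T=G_N^{-1}.$$

For $\delta=0$, the orthonormal polynomials are $1$ and $(w^i+w^{-i})/\sqrt2$. The Vandermonde determinant then gives
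$$\det G_{d-1}=2^{1-d}\prod_\nu w_\nu^{-2(d-1)}\prod_{\nu<\sigma}(w_\nu-w_\sigma)^2(1-w_\nu w_\sigma)^2.$$
Fix $\delta>0$ so small that $\det G_{d-1}$ is at least half of this value.

Next, $[w_\nu^N(G_N)_{\nu\sigma}w_\sigma^N]$ is the Gram matrix of the functionals $f\mapsto w_\nu^Nf(\mu_\nu)$ on polynomials of degree at most $N$. If $\|f\|\le1$, then $H(w)=w^Nf(x(w))$ lies in the unit ball of the Hardy space $\mathbb H^2$, and $|H(u_l)|\le|u_l|^N/\sqrt\delta$. As $N\to\infty$, all weak limits of such functions lie in the unit ball of $\Psi\mathbb H^2$.

These Gram matrices are therefore bounded. Each of their limit points is at most, in the semidefinite order, the Gram matrix of the evaluations at the $w_\nu$ on $\Psi\mathbb H^2$, which is $[\Psi(w_\nu)\Psi(w_\sigma)/(1-w_\nu w_\sigma)]$. Cauchy's determinant formula gives
$$\limsup_{N\to\infty}\ \det G_N\prod_\nu w_\nu^{2N}\le e^{-2\sum_\nu\Gamma_\nu}\,\frac{\prod_{\nu<\sigma}(w_\nu-w_\sigma)^2}{\prod_{\nu,\sigma}(1-w_\nu w_\sigma)}.$$
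Since $1-w_\nu w_\sigma\ge1-w_d^2$, we conclude that
$$\frac{\operatorname{vol}\widehat T}{\operatorname{vol}T}\ge(1-o(1))\,2^{-d/2}(1-w_d^2)^{d^2}\exp\sum_\nu(\Gamma_\nu-kg_\nu).$$

For general multiplicities and $j=p$, add $p_\nu-1$ direct summands for each $\nu$. Each is the single-vector example of Theorem 2.4 with $m=0$ and wanted eigenvalue $\mu_\nu$, and it multiplies the ratio by $\operatorname{sech}(kg_\nu)$. Since $\Omega_p\sim2^p\exp\sum_\nu(\Gamma_\nu-p_\nu kg_\nu)$, the ratio is at least
$$(1-o(1))\,8^{-d/2}(1-w_d^2)^{d^2}\,\Omega_p.$$
This exceeds $c\,\Omega_p$ for large $k$.

For $j<p$, use this construction with the multiplicities $j_\nu$ that define $\Omega_j$; there are only finitely many choices. Include the remaining wanted eigenvectors in $\mathcal X_0$ exactly. □

For comparison, we reproduce the bound that a Chebyshev polynomial gives.

**Theorem 2.6** ([13, Theorems 2.1 and 2.4, Lemma 2.2]; see also [19]). *In the setting of Theorem 2.3, let $[\alpha,\beta]=[\lambda_n,\lambda_{p+1}]$. Then*
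$$\prod_{i=1}^j\tan\theta_i(\mathcal X,\mathcal K)\le\Omega_j\prod_{i=1}^j\tan\theta_i(\mathcal X,\mathcal X_0),\qquad j=1,\dots,p.$$

Here all $\Gamma_\nu$ vanish, and $\Omega_j$ is the product of the $j$ largest Chebyshev factors.

Theorem 2.6 has one advantage. For $d>1$ and $j<p$ it bounds partial products for all of $\mathcal X$, which (2.12) does only up to the factor $\binom pj^{1/2}$. But it requires the interval to contain the entire unwanted spectrum.

Replacing the Chebyshev polynomial by the best polynomial on $E$, the interval together with distinct outliers, does not give Theorem 2.3. For $d=1$ it gives the multiplier $\varepsilon_k(E)^j\sim2^je^{-jkg_1+j\Gamma_1}$, by the proof of Theorem 2.4. Our multiplier is asymptotically smaller by the factor $e^{(j-1)\Gamma_1}$. Theorems 2.4 and 2.5 also mark the limits of this gain: it is not guaranteed for the largest angle, nor across distinct wanted eigenvalues.

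### 2.3. A Bound for Recycled Krylov Subspaces.

The last term in (2.4) shows that any delay reduces the charge that remains after deflation. This is useful when many systems $Bx=y_i$ are solved in turn, as in shift-and-invert subspace iterations with a shift outside the spectrum.

We consider deflated MINRES with all directions retained; see [10, 18] for such methods. Let $\mathcal U$, initially $\{0\}$, be the retained subspace, with a basis $Q$ and with $BQ$ stored. The operator $\Pi=I-BQ(Q^*BQ)^{-1}Q^*$ maps into $\mathcal U^\perp$, and $(\Pi B)|_{\mathcal U^\perp}=B/\mathcal U$. Each right-hand side $y$ is treated as follows.

1. Form the Galerkin residual $r=\Pi y$.
2. Apply MINRES to $(B/\mathcal U)u=r$, starting from zero. Stop at the first step $k$ at which the residual norm is at most $\varepsilon\|r\|$.
3. Return $x=u+Q(Q^*BQ)^{-1}Q^*(y-Bu)$, which has the same residual. Add $K_k(B/\mathcal U,\operatorname{span}r)$ to $\mathcal U$.

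This takes $k$ products with $B$. We do not count orthogonalization or storage. The tolerance is relative to $\|r\|$, which is at most $\operatorname{cond}(B)^{1/2}\|y\|$.

**Theorem 2.7.** *Let $B$ be Hermitian positive definite, $0<\varepsilon<1$, and $0<a<b$. For any $q$ right-hand sides, each of which may depend on the earlier solutions, the total number of products with $B$ is at most*
$$q\Bigl(1+\frac{\operatorname{arccosh}(1/\varepsilon)}g\Bigr)+\frac{\Gamma(B)}g.$$

*Proof.* Suppose that a system takes $k\ge1$ steps and enlarges $\mathcal U$ to $\mathcal U'$. After $k-1$ steps its relative residual exceeds $\varepsilon$. Apply (2.4) to $B/\mathcal U$, with $p=1$ and $k-1$ steps. The Schur complement appearing there is $B/\mathcal U'$, since its inverse is a compression of a compression of $B^{-1}$. Thus
$$(k-1)g\le\operatorname{arccosh}(1/\varepsilon)+\Gamma(B/\mathcal U)-\Gamma(B/\mathcal U').$$
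The sum over all systems telescopes, and $\Gamma\ge0$. □

### 2.4. A Determinant Identity.

We finish with the identity used in Step 3 of the proof of Theorem 2.1.

**Lemma 2.8.** *In the notation of that proof, let $k\ge1$ and $\rho_p>0$. Then $\dim K_{k+1}=(k+1)p$, and for $z$ outside the spectrum of $B$,*
$$\det\bigl(Z^*B(B-z)^{-1}V\bigr)=\det D\ \frac{\det(I-z(B')^{-1})}{\det(I-zB^{-1})}.$$

*Proof.* Suppose that $\sum_{i=i_0}^kB^iVc_i=0$ with $c_{i_0}\ne0$. Multiplication by $B^{-i_0}$ shows that $Vc_{i_0}\in BK_k$, which contradicts $\rho_p>0$. This proves the first claim.

Let $L=[V,BV,\dots,B^{k-1}V]$, and let $Q_1$ be an orthonormal basis of $BK_k$. Then $Q=[Z,Q_1]$ is an orthonormal basis of $K_{k+1}$. Put $G=B(B-z)^{-1}$.

We have $[V,(B-z)L]=[V,BL]J$ with a unit upper triangular matrix $J$. Also $G[V,(B-z)L]=[GV,BL]$. Since the columns of $[V,BL]$ lie in $K_{k+1}$, it follows that
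$$(Q^*GQ)\begin{bmatrix}D&0\\Q_1^*V&Q_1^*BL\end{bmatrix}J=\begin{bmatrix}Z^*GV&0\\Q_1^*GV&Q_1^*BL\end{bmatrix}.$$
The block $Q_1^*BL$ is invertible, so $\det(Z^*GV)=\det D\,\det(Q^*GQ)$.

By Jacobi's identity for complementary minors, $\det(Q^*GQ)$ equals $\det G$ times the determinant of the compression of $G^{-1}=I-zB^{-1}$ to $K_{k+1}^\perp$. This compression is $I-z(B')^{-1}$. □

## Conclusions.

For a positive definite matrix and any initial block, the total delay that outliers cause in a block Krylov subspace obeys the same sharp bound as the delay of a single vector. This gives a priori superlinear bounds for all convergence factors of block CG and block MINRES. In the block Lanczos method for the largest eigenvalues, the charge is shared within each eigenspace. In the worst case it is not shared between different eigenspaces.
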